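# Fixed stepsizes for a Bregman split null point method and Lamperti operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the modified inertial Halpern method of Abass, Ugwunnadi and Narain has a fixed stepsize that solves every consistent split null point problem with a given linear operator $K$. The Bregman functions are strongly coercive, and bounded, uniformly convex and uniformly smooth on bounded sets. The control sequences have bounded variation, positive limiting relaxation and limiting inertia below $1/2$. We prove that such a stepsize exists if and only if $K$ is Lipschitz continuous for the two Bregman distances. For the $p$-th power of the $L_p$ norm, $1<p<\infty$, $p\ne2$, this means that $K$ preserves disjointness of supports. When $p<2$, this classification assumes a dense range or an atomic target space, and some such assumption is needed. Finally, a reflexive space carries Bregman functions giving every compact operator on it such a stepsize only if it is isomorphic to a Hilbert space.

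**Mathematics Subject Classification (2010):** 47H05, 47J25, 46B03, 47B38.

**Keywords:** Split null point problem, Bregman distance, Halpern method, relative smoothness, Lamperti operator.

## 1. Introduction

Let $E$ be a real reflexive Banach space with dual $E^*$. In this paper, a *Bregman function* is a convex function $g:E\to\mathbb R$ that is strongly coercive and is bounded, uniformly convex and uniformly smooth on bounded sets. Examples are $\frac1p\|\cdot\|^p$ and $\frac12\|\cdot\|^2$ on $L_p$, $1<p<\infty$. We write $g^*$ for the Fenchel conjugate of $g$. The Bregman distance
$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle$$
satisfies
$$D_g(x,z)=D_g(x,y)+D_g(y,z)+\langle x-y,\nabla g(y)-\nabla g(z)\rangle. \tag{1.1}$$
A maximal monotone operator $B:E\to2^{E^*}$ has the resolvent $J_B^g=(\nabla g+B)^{-1}\circ\nabla g$.

Let $K:E_1\to E_2$ be a bounded linear operator. The Split Null Point Problem asks for a point of
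$$\Omega=\{x\in E_1:\ 0\in A_1x+B_1x,\ \ 0\in B_2(Kx)\}, \tag{1.2}$$
where $A_1,B_1,B_2$ are monotone. It contains the split feasibility problem of Censor and Elfving [7]. In Hilbert spaces, Byrne et al. [6] handled the second inclusion by the step $w\mapsto w-\gamma K^*(I-J_{B_2})Kw$, with any fixed $\gamma\in(0,2/\|K\|^2)$. For split feasibility in Banach spaces, Schöpfer et al. [17] used variable stepsizes. Lorenz et al. [14] allowed a fixed stepsize when the function on $E_1$ is strongly convex and $E_2$ is Euclidean.

Now let $g_i$ be a Bregman function on $E_i$, and write $D_i=D_{g_i}$. Following Gazmeh and Naraghirad [10], Abass, Ugwunnadi and Narain [1] used the step
$$v=J^{g_2}_{B_2}(Kw),\qquad z=\nabla g_1^*\big[\nabla g_1(w)-\gamma K^*(\nabla g_2(Kw)-\nabla g_2(v))\big]. \tag{1.3}$$
They combined it with an inertial term, Tseng's splitting [18] and a Halpern anchor. Their stepsize $\gamma$ is fixed, but no bound involving $\|K\|$ is imposed. In its place there is a hypothesis on the generated sequence, whose role is to ensure that
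$$D_1(w,z)\le\gamma D_2(Kw,v) \tag{1.4}$$
along the iteration. This leaves open whether a suitable $\gamma$ exists.

**Question:** For which operators $K$ is there a fixed stepsize with which this method solves all consistent problems (1.2)?

The answer is governed by the least constant $\Lambda(K)\in[0,\infty]$ such that
$$D_2(Kx,Ky)\le\Lambda(K)\,D_1(x,y)\qquad\text{for all }x\ne y\text{ in }E_1.$$
For $t>0$, the inequality $t\Lambda(K)\le1$ says that $g_1-t\,g_2\circ K$ is convex. This is the relative smoothness of Bauschke et al. [3] and Lu et al. [15]. Conditions of this kind are well known to be *sufficient* for convergence. They appear in the forward-backward method of Bùi and Combettes [5], and Dey et al. [9] recently used a dominating Bregman distance for split feasibility in finite dimensions. We are concerned with necessity, and with which operators satisfy the condition. We know of no earlier result on either point for the step (1.3).

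Under Assumption 3.1 below, we prove the following.

1. A stepsize that works for all consistent problems exists if and only if $\Lambda(K)<\infty$. No second derivatives of $g_1$ or $g_2$ are assumed.
2. For $\frac1p\|\cdot\|^p$ on $L_p$, $p\ne2$, this holds exactly when $K$ preserves disjointness. If $p<2$, we assume that $K$ has dense range or that the target space is atomic.
3. In the same setting, if $p>2$ or the target space is atomic, every other $K$ has a single problem on which each fixed stepsize fails for some starting points.
4. For $\frac12\|\cdot\|^2$ on $\ell_p$, $1<p<2$, the only additional operators with such a stepsize are those of rank one.
5. If $E_1=E_2$ is not isomorphic to a Hilbert space, then for every choice of $g_1,g_2$ some compact operator has no such stepsize.

## 2. Preliminaries

**Definition 2.1.** Measurable functions $x,y$ are *disjoint*, written $x\perp y$, if $xy=0$ almost everywhere. A bounded linear operator between $L_p$ spaces is a *Lamperti operator* if $x\perp y$ implies $Kx\perp Ky$.

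The name comes from the study of isometries in [13]. A matrix is a Lamperti operator exactly when each row has at most one nonzero entry.

**Lemma 2.2.** ([4], [19, Section 3.6]) *Let $g$ be a Bregman function.*

(i) *The conjugate $g^*$ is a Bregman function, $\nabla g^*=(\nabla g)^{-1}$, and $D_g(x,y)=D_{g^*}(\nabla g(y),\nabla g(x))$. Both gradients are bounded and uniformly continuous on bounded sets.*

(ii) *For bounded sequences, $D_g(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$. If $\{D_g(x_n,y_n)\}$ and one of $\{x_n\},\{y_n\}$ are bounded, so is the other.*

(iii) *Resolvents of maximal monotone operators are single-valued and defined everywhere.*

(iv) *The Bregman projection $P_C^gu$ onto a nonempty closed convex set $C$ is the unique $x^*\in C$ with $\langle x-x^*,\nabla g(u)-\nabla g(x^*)\rangle\le0$ for all $x\in C$.*

**Lemma 2.3.** ([8, Chapters IV and V], [12]) *If a Banach space carries a nonzero real function with bounded support and Lipschitz derivative, then it has an equivalent $2$-uniformly smooth norm. The dual of such a norm is $2$-uniformly convex. A space with equivalent norms of both kinds is isomorphic to a Hilbert space.*

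The next lemma is a form of the homotopic stability of minima, which goes back to Bobylev; see Ioffe and Schwartzman [11]. We prove the version that we need.

**Lemma 2.4.** *Let $F,H:E\to\mathbb R$ be $C^1$ functions with $F\ge0$ and $F(0)=H(0)=0$. Put $G_t=F-tH$ for $t\in[0,T]$. Suppose that*
$$m(r):=\inf\{\|\nabla G_t(h)\|:\ t\in[0,T],\ r\le\|h\|\le1\}>0\qquad\text{for all }r\in(0,1).$$
*Then $G_T\ge0$ near $0$.*

*Proof.* Choose $\rho\in(0,\frac12)$ such that $F+T|H|<m(\frac12)/8$ on the closed ball $U$ of radius $\rho$ about $0$. Let $\Sigma$ be the sphere of radius $\rho/2$, and put $c=\rho\,m(\rho/4)/4$.

First, *if $G_t\ge0$ on $U$, then $G_t\ge c$ on $\Sigma$.* Otherwise Ekeland's principle gives a point within $\rho/4$ of $\Sigma$ at which $\|\nabla G_t\|<m(\rho/4)$.

Second, *if $G_t\ge c/2$ on $\Sigma$, then $G_t\ge0$ on $U$.* A negative infimum inside $\Sigma$ would, by Ekeland's principle, be approached at points where $\nabla G_t\to0$. These points would tend to $0$, where $G_t$ vanishes, which is impossible.

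Suppose next that $G_t(h_0)<0$ with $\rho/2<\|h_0\|\le\rho$. On $\{0<\|h\|<1\}$, take a locally Lipschitz pseudo-gradient field $X$ with $\|X\|\le1$ and $\langle X,\nabla G_t\rangle\ge\frac12\|\nabla G_t\|$. Let $\varphi:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ below $c/8$ and to $1$ above $c/4$. Consider the flow $\dot h=-\varphi(G_t(h))X(h)$.

A moving trajectory keeps $G_t>0$, while crossing the annulus $\frac12\le\|h\|\le\frac34$ lowers $G_t$ by at least $m(\frac12)/8$. Hence trajectories starting in $U$ stay in $\{\|h\|\le\frac34\}$ and exist for all positive times. The set $\{G_t\ge c/4\}$ is bounded away from $0$, so $G_t$ decreases there at a uniform rate. After a finite time, the segment $[0,h_0]$ is therefore carried to a path from $0$ to $h_0$ in $\{G_t\le c/4\}$. This path meets $\Sigma$, a contradiction.

By the two assertions, nonnegativity on $U$ passes from $G_t$ to $G_{t'}$ whenever $|t-t'|\sup_U|H|\le c/2$. Starting from $t=0$, we reach $T$ in finitely many steps. □

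## 3. Main result

**Assumption 3.1.**

1. $E_1,E_2$ are nonzero real reflexive Banach spaces with Bregman functions $g_1,g_2$, and $K:E_1\to E_2$ is bounded and linear.
2. A *problem* consists of maximal monotone operators $B_i:E_i\to2^{E_i^*}$ and a monotone Lipschitz mapping $A_1:E_1\to E_1^*$ such that $\Omega\ne\emptyset$.
3. Constants $\lambda_0,\mu>0$ and $l\in(0,1)$ are given. We allow $A_1\ne0$ only if $D_1(x,y)\ge\frac\sigma2\|x-y\|^2$ for all $x,y$ and some $\sigma>\mu$.
4. The control sequences are fixed, with $\alpha_n,\delta_n\in(0,1)$, $\beta_n=1-\alpha_n-\delta_n\ge0$ and $\theta_n\in[0,\frac12]$. Moreover:

   (i) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

   (ii) $\{\alpha_n\},\{\delta_n\},\{\theta_n\}$ have bounded variation, $\delta:=\lim\delta_n>0$ and $\theta:=\lim\theta_n<\frac12$;

   (iii) the $\theta_n$ are either all positive or all zero.

The control sequences in both experiments of [1] satisfy item 4. The following is the method of [1], with the parameter of the second resolvent absorbed into $B_2$.

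**Algorithm 3.2.** Given $\gamma>0$ and $u,x_0,x_1\in E_1$, compute
$$\begin{cases}
w_n=\nabla g_1^*[(1-\theta_n)\nabla g_1(x_n)+\theta_n\nabla g_1(x_{n-1})],\\
v_n=J_{B_2}^{g_2}(Kw_n),\qquad b_n=\nabla g_2(Kw_n)-\nabla g_2(v_n),\\
z_n=\nabla g_1^*[\nabla g_1(w_n)-\gamma K^*b_n],\\
y_n=(\nabla g_1+\lambda_nB_1)^{-1}[\nabla g_1(z_n)-\lambda_nA_1z_n],\\
u_n=\nabla g_1^*[\nabla g_1(y_n)-\lambda_n(A_1y_n-A_1z_n)],\\
x_{n+1}=\nabla g_1^*[\alpha_n\nabla g_1(u)+\beta_n\nabla g_1(x_n)+\delta_n\nabla g_1(u_n)].
\end{cases}$$
Here $\lambda_n$ is the largest of $\lambda_0,\lambda_0l,\lambda_0l^2,\dots$ for which $\lambda_n\|A_1y_n-A_1z_n\|\le\mu\|y_n-z_n\|$. Since $A_1$ is Lipschitz, $\inf\lambda_n>0$.

We call $\gamma$ *admissible for $K$* if $x_n\to P_\Omega^{g_1}u$ in norm for every problem and all $u,x_0,x_1$. Put
$$\chi=\frac{\delta(1-2\theta)}{2(1-\delta\theta)}.$$

**Theorem 3.3.** *Let Assumption 3.1 hold.*

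(i) *If $\gamma\Lambda(K)\le1$, then $\gamma$ is admissible.*

(ii) *If $\gamma\Lambda(K)>1/\chi$, there are a problem with $A_1=B_1=0$ and points $u,x_0,x_1$ for which $\{x_n\}$ does not converge even weakly.*

*In particular, $K$ has an admissible stepsize if and only if $\Lambda(K)<\infty$.*

In Hilbert spaces with $g_i=\frac12\|\cdot\|^2$, $\theta=0$ and $\delta=1$, the bound in (ii) is the classical $2/\|K\|^2$. The proof uses two lemmas. The first shows that (1.4), required for all data, is a bound on $\Lambda(K)$.

**Lemma 3.4.** *We have $\gamma\Lambda(K)\le1$ if and only if (1.4) holds for all $w\in E_1$ and $v\in E_2$, with $z$ given by the second formula in (1.3).*

*Proof.* Apply (1.1) to $(x,w,z)$ and to $(Kx,Kw,v)$, and subtract $\gamma$ times the second identity from the first. The pairings cancel, so for every $x\in E_1$,
$$D_1(w,z)-\gamma D_2(Kw,v)=D_1(x,z)-\gamma D_2(Kx,v)-\big[D_1(x,w)-\gamma D_2(Kx,Kw)\big].$$
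If $\gamma\Lambda(K)\le1$, the bracket is nonnegative, and $x=z$ gives (1.4). Conversely, (1.4) with $v=Kx$ shows that the bracket is nonnegative. □

For $u\in E_1$ and $a\in E_2^*$ with $K^*a\ne0$, define
$$x(s)=\nabla g_1^*[\nabla g_1(u)+sK^*a],\qquad \Phi(s,t)=\big\langle\nabla g_2^*[\nabla g_2(Kx(s))-ta],\,a\big\rangle. \tag{3.1}$$

**Lemma 3.5.** *Let $\psi:\mathbb R\to\mathbb R$ be bounded, continuous and nondecreasing. Suppose that for some $\tau>0$,*
$$\psi=\tau\ \text{ near }\Phi(\chi\gamma\tau,\tau),\qquad \psi=-\tau\ \text{ near }\Phi(-\chi\gamma\tau,-\tau).$$
*Then $A_1=B_1=0$ and $B_2y=\psi(\langle y,a\rangle)a$ form a problem. For this problem, the anchor $u$ and suitable $x_0,x_1$, the sequence $\{x_n\}$ does not converge weakly.*

*Proof.* The operator $B_2$ is monotone and continuous, hence maximal. Also $\Omega\ne\emptyset$, because $\psi$ has a zero and $K^*a\ne0$.

Since $\Phi$ is continuous and decreasing in $t$, the equation $t=\psi(\Phi(s,t))$ has a unique solution $t(s)$. This function is bounded and continuous, and it equals $\pm\tau$ near $\pm\chi\gamma\tau$. If $w_n=x(s)$, then $b_n=t(s)a$. So $x_n=x(s_n)$ is an orbit of the algorithm whenever
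$$s_{n+1}=\beta_ns_n+\delta_n(\omega_n-\gamma t(\omega_n)),\qquad \omega_n=(1-\theta_n)s_n+\theta_ns_{n-1}. \tag{3.2}$$

The numbers
$$R_n=\frac{\delta_n\gamma\tau}{1+\beta_n+\delta_n(1-2\theta_n)}$$
have bounded variation, and their limit $R>0$ satisfies $(1-2\theta)R=\chi\gamma\tau$. Put $e_n=s_n-(-1)^nR_n$, and start at a large index $N$ with $e_{N-1}=e_N=0$. As long as $t(\omega_n)=(-1)^n\tau$, (3.2) gives
$$|e_{n+1}|\le\max\{|e_n|,|e_{n-1}|\}+|R_{n+1}-R_n|+|R_n-R_{n-1}|.$$
The errors are thus at most $2\sum_{j\ge N-1}|R_{j+1}-R_j|$. For large $N$, induction shows that $\omega_n$ stays close enough to $(-1)^n\chi\gamma\tau$ to have $t(\omega_n)=(-1)^n\tau$, and that $(-1)^ns_n\ge R/2$, for all $n\ge N$. As $s\mapsto\langle x(s),K^*a\rangle$ is strictly increasing, $\{x_n\}$ has no weak limit.

It remains to extend the orbit back to $n=0$. If all $\theta_n>0$, solve (3.2) successively for $s_{n-1}$, using the surjectivity of $\omega\mapsto\omega-\gamma t(\omega)$. If all $\theta_n=0$, discard $s_{N-1}$ and solve for $s_n$, using the surjectivity of $s\mapsto(1-\alpha_n)s-\delta_n\gamma t(s)$. □

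*Proof of Theorem 3.3.* (i) We follow the general plan of [1], with a subsequence argument in the manner of Maingé [16]. Put $x^*=P_\Omega^{g_1}u$ and $V_n=D_1(x^*,x_n)$.

Since $b_n\in B_2v_n$, monotonicity gives
$$\langle Kw_n-Kx^*,b_n\rangle\ge\langle Kw_n-v_n,b_n\rangle=D_2(Kw_n,v_n)+D_2(v_n,Kw_n).$$
Hence (1.1) and Lemma 3.4 yield
$$D_1(x^*,z_n)\le D_1(x^*,w_n)-\gamma D_2(v_n,Kw_n). \tag{3.3}$$

Next, $a_n:=(\nabla g_1(z_n)-\nabla g_1(u_n))/\lambda_n$ belongs to $(A_1+B_1)y_n$, and
$$D_1(x^*,u_n)-D_1(x^*,z_n)=D_1(y_n,u_n)-D_1(y_n,z_n)-\lambda_n\langle y_n-x^*,a_n\rangle .$$
If $A_1=0$, then $u_n=y_n$. Otherwise,
$$D_1(y_n,u_n)\le\mu\|y_n-u_n\|\,\|y_n-z_n\|-\tfrac\sigma2\|y_n-u_n\|^2\le(\mu/\sigma)^2D_1(y_n,z_n).$$
In both cases there is $\varepsilon>0$ with
$$D_1(x^*,u_n)\le D_1(x^*,z_n)-\varepsilon D_1(y_n,z_n). \tag{3.4}$$

With $q_n=(1-\theta_n)D_1(w_n,x_n)+\theta_nD_1(w_n,x_{n-1})$, identity (1.1) also gives
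$$D_1(x^*,w_n)=(1-\theta_n)V_n+\theta_nV_{n-1}-q_n. \tag{3.5}$$

The function $\xi\mapsto D_1(x^*,\nabla g_1^*(\xi))$ is convex. By (3.3)–(3.5), it follows that $V_{n+1}\le\max\{D_1(x^*,u),V_n,V_{n-1}\}$. Also $D_2(Kx^*,v_n)\le D_2(Kx^*,Kw_n)$ by monotonicity. So all the sequences in the algorithm are bounded.

Set
$$r_n=q_n+\gamma D_2(v_n,Kw_n)+\varepsilon D_1(y_n,z_n),\qquad \pi_n=\langle x_{n+1}-x^*,\nabla g_1(u)-\nabla g_1(x^*)\rangle .$$
The gradient inequality for the same convex function gives $V_{n+1}\le\beta_nV_n+\delta_nD_1(x^*,u_n)+\alpha_n\pi_n$. With $\kappa_n=\delta_n\theta_n$, we obtain
$$V_{n+1}-V_n+\kappa_n(V_n-V_{n-1})\le\alpha_n(\pi_n-V_n)-\delta_nr_n .$$
Let $c_n=\kappa_n-\kappa_n\kappa_{n+1}+\kappa_n\kappa_{n+1}\kappa_{n+2}-\cdots$, so that $0\le c_n\le\theta_n$ and $c_n=\kappa_n(1-c_{n+1})$. Then $W_n=(1-c_n)V_n+c_nV_{n-1}$ satisfies
$$W_{n+1}-W_n\le(1-c_{n+1})\big[\alpha_n(\pi_n-V_n)-\delta_nr_n\big]. \tag{3.6}$$

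Fix $\ell>0$. We claim that for some $\eta>0$ and all large $n$, $W_n\ge\ell$ implies $W_{n+1}\le W_n-\eta\alpha_n$. If not, (3.6) gives a subsequence along which
$$W_n\ge\ell,\qquad r_n\to0,\qquad V_n\le\pi_n+o(1).$$
By Lemma 2.2, along this subsequence $Kw_n-v_n$, $b_n$ and $a_n$ tend to zero, as do the mutual distances of $x_n,w_n,z_n,y_n,u_n,x_{n+1}$. The operators $A_1+B_1$ and $B_2$ are maximal monotone, so the weak cluster points of this subsequence lie in $\Omega$. Thus $\limsup\pi_n\le0$ and $V_n\to0$ along it. Then $w_n\to x^*$, and (3.5) gives $\theta_nV_{n-1}\to0$. So $W_n\to0$ along the subsequence, a contradiction.

The claim, the bound $W_{n+1}\le W_n+O(\alpha_n)$ and $\sum\alpha_n=\infty$ imply $\limsup W_n\le\ell$. Hence $V_n\le2W_n\to0$, and $x_n\to x^*$.

(ii) Choose $T$ with $1/\Lambda(K)<T<\chi\gamma$. The function $g_1-Tg_2\circ K$ is not convex, so on some segment it rises above its chord. Subtract the chord, add a small strictly convex quadratic, and take an interior maximum point $x$. If
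$$G_t(h)=D_1(x+h,x)-tD_2(Kx+Kh,Kx),$$
then $G_T$ takes negative values arbitrarily near $0$.

By Lemma 2.4, there are $r>0$, $t_k\in[0,T]$ and $h_k$ with $r\le\|h_k\|\le1$ such that
$$\nabla g_1(x+h_k)-\nabla g_1(x)-t_kK^*d_k\to0,\qquad d_k:=\nabla g_2(Kx+Kh_k)-\nabla g_2(Kx). \tag{3.7}$$
The norms $\|\nabla g_1(x+h_k)-\nabla g_1(x)\|$ are bounded away from zero, and $\{d_k\}$ is bounded. So $t_k$ and $\|d_k\|$ are eventually bounded away from zero.

Put $a^k=t_kd_k/(2\chi\gamma)$. The vectors $\nabla g_2(Kx+Kh_k)-a^k$ and $\nabla g_2(Kx)+a^k$ differ by $(1-t_k/(\chi\gamma))d_k$. This difference is bounded away from zero. It is also a positive multiple of $a^k$, with a bounded factor. Lemma 2.2(ii), applied to $g_2^*$, therefore gives
$$\liminf_{k\to\infty}\big\langle\nabla g_2^*[\nabla g_2(Kx+Kh_k)-a^k]-\nabla g_2^*[\nabla g_2(Kx)+a^k],\ a^k\big\rangle>0.$$
By (3.7) and uniform continuity, this remains true when $x+h_k$ is replaced by $\nabla g_1^*[\nabla g_1(x)+2\chi\gamma K^*a^k]$.

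Fix a large $k$, put $a=a^k$, and define $u$ by $\nabla g_1(u)=\nabla g_1(x)+\chi\gamma K^*a$. Then $K^*a\ne0$, and in the notation (3.1) we have shown that
$$\Phi(\chi\gamma,1)>\Phi(-\chi\gamma,-1).$$
Choose $\psi$ that rises from $-1$ to $1$ strictly between these two numbers, and apply Lemma 3.5 with $\tau=1$. □

We now identify the operators in $L_p$. Write $q=p/(p-1)$ and $j_p(t)=|t|^{p-1}\operatorname{sgn}t$. For $g=\frac1p\|\cdot\|^p$, the gradients $\nabla g$ and $\nabla g^*$ act pointwise by $j_p$ and $j_q$. When $p\ne2$, this $g$ is not strongly convex, so problems have $A_1=0$.

**Theorem 3.6.** *Let Assumption 3.1 hold with $E_i=L_p(\mu_i)$ and $g_i=\frac1p\|\cdot\|^p$, where $1<p<\infty$, $p\ne2$, and the measures are $\sigma$-finite.*

(i) *If $K$ is a Lamperti operator, then $\Lambda(K)=\|K\|^p$. Hence every $\gamma$ with $\gamma\|K\|^p\le1$ is admissible.*

(ii) *Suppose that* (a) *$p>2$, or* (b) *$\mu_2$ is purely atomic, or* (c) *$K$ has dense range. If $K$ has an admissible stepsize, then $K$ is a Lamperti operator.*

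(iii) *If $\mu_1$ is nonatomic, no nonzero compact operator has an admissible stepsize.*

(iv) *In cases* (a) *and* (b), *suppose that $K$ is not a Lamperti operator. Then there are a single problem, whose solution set is a hyperplane, and an anchor $u\in\Omega$ such that for every $\gamma>0$ some orbit fails to converge weakly.*

*Proof.* (i) On sets of finite measure, $S\mapsto\|K1_S\|^p$ is additive and at most $\|K\|^p\mu_1(S)$. It therefore has a density $f$ with $0\le f\le\|K\|^p$. Disjointness gives
$$\|Kx\|^p=\int f|x|^p\,d\mu_1 \tag{3.8}$$
for simple functions, and continuity extends this to all $x$. Thus $\|K\|^pg_1-g_2\circ K$ is convex, and $\Lambda(K)\le\|K\|^p$. Taking $y=0$ in the definition of $\Lambda(K)$ gives the reverse inequality.

(ii) By Theorem 3.3, $\Lambda:=\Lambda(K)<\infty$. We may assume that $K\ne0$.

*Case A: $p>2$.* If $x\perp h$, then $D_1(x+th,x)=|t|^p\|h\|^p/p=o(t^2)$. By Fatou's lemma,
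$$\frac{p-1}2\int|Kx|^{p-2}|Kh|^2\,d\mu_2\le\liminf_{t\to0}\frac{D_2(Kx+tKh,Kx)}{t^2}=0.$$
So $Kx\perp Kh$.

*Case B: $p<2$.* Lemma 3.4 with $\gamma=1/\Lambda$ says that
$$D_{g_1^*}\big(j_p(x)-\gamma tK^*a,\ j_p(x)\big)\le\gamma D_{g_2^*}\big(j_p(Kx)-ta,\ j_p(Kx)\big)$$
for all $x\in L_p(\mu_1)$, $a\in L_q(\mu_2)$ and $t\in\mathbb R$. Divide by $t^2$ and let $t\to0$. As $q>2$, dominated convergence gives
$$\int|x|^{2-p}|K^*a|^2\,d\mu_1\le\Lambda\int|Kx|^{2-p}|a|^2\,d\mu_2 . \tag{3.9}$$
If $a$ is supported in $S$, Hölder's inequality bounds the right side by $\Lambda\|1_SKx\|_p^{2-p}\|a\|_q^2$.

Suppose that $h_1\perp h_2$, but $Kh_1$ and $Kh_2$ are not disjoint.

Under (b), both images are nonzero on some atom $S$. Choose $c$ so that $K(h_1-ch_2)=0$ on $S$. Then (3.9), with $x=h_1-ch_2$ and $a=1_S$, gives $K^*a\perp h_1$. This contradicts $\langle Kh_1,a\rangle\ne0$.

Under (c), we first show that $K^*$ preserves disjointness. Let $a$ be supported in $S$, and $a'$ in its complement. Take a nowhere vanishing $x\in L_p(\mu_1)$, and choose $f_n$ with $Kf_n\to1_SKx$. Apply (3.9) to $(x-f_n,a)$ and to $(f_n,a')$. Both right sides tend to zero. Since $|x|^{2-p}\le|x-f_n|^{2-p}+|f_n|^{2-p}$, we get
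$$\int|x|^{2-p}\min\{|K^*a|,|K^*a'|\}^2\,d\mu_1=0,$$
so $K^*a\perp K^*a'$. Let $S^\sharp$ be the essential union of the supports of all $K^*a$ with $a$ supported in $S$. Testing against functions supported in $S$ and in its complement, we find
$$K(1_{S^\sharp}x)=1_SKx\qquad\text{for all }x\in L_p(\mu_1). \tag{3.10}$$

Now choose $S$ of finite positive measure on which $Kh_1$ and $Kh_2$ are nonzero and $Kh_1/Kh_2$ is bounded. Approximate this quotient uniformly on $S$ by simple functions $\varphi_n$. By (3.10), $\varphi_nKh_2=K(\varphi_n^\sharp h_2)$ for some simple functions $\varphi_n^\sharp$. The functions $h_1-\varphi_n^\sharp h_2$ have modulus at least $|h_1|$, and their images tend to zero in $L_p(S)$. Hence (3.9), with $a=1_S\operatorname{sgn}Kh_1$, gives $K^*a\perp h_1$. This contradicts $\langle Kh_1,a\rangle>0$.

(iii) Let $K$ be compact with $\Lambda(K)<\infty$, and let $\mu_1(S)<\infty$. Take a weakly null sequence of Rademacher functions $f_n$ with $|f_n|=1_S$. Then $Kf_n\to0$. For $p>2$, part (ii) and (3.8) give $f=0$ on $S$. For $p<2$, (3.9) gives $K^*a=0$ on $S$ for every $a$. In both cases $K=0$.

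(iv) We find $u$ and $a$ such that, for each $k\ge1$ and uniformly for $\lambda\in[1/k,k]$,
$$|\Phi(\lambda t,t)-\Phi(\lambda t,0)|=o\big(|\Phi(\lambda t,0)-\Phi(0,0)|\big)\qquad(t\to0). \tag{3.11}$$
Let $h_1\perp h_2$ have images that are not disjoint. Note that
$$\Phi(s,0)-\Phi(0,0)=\int(x(s)-u)K^*a\,d\mu_1,$$
and that the integrand has the sign of $s$.

For $p>2$, put $u=h_1$. Choose $\epsilon>0$ and $S$ of finite positive measure on which $|Ku|\ge2\epsilon$ and $Kh_2\ne0$. Put $a=1_S\operatorname{sgn}Kh_2$. Then
$$|\Phi(s,0)-\Phi(0,0)|\ge|s|^{q-1}\int_{\{u=0\}}|K^*a|^q\,d\mu_1,$$
and the integral is positive because $\langle h_2,K^*a\rangle>0$. The function $j_q$ is Hölder continuous with exponent $q-1<1$, so $\|Kx(s)-Ku\|^p=O(|s|^q)$. Thus $|Kx(s)|\ge\epsilon$ on $S$, outside a set of measure $O(|s|^q)$. Since $j_q$ is Lipschitz away from zero,
$$|\Phi(s,t)-\Phi(s,0)|=O\big(|t|+|s|^q|t|^{q-1}\big).$$
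This proves (3.11).

For $p<2$, take $u=h_1-ch_2$ and $a=1_S$ as in (b) above. Then $K^*a$ is not disjoint from $u$, and Fatou's lemma gives
$$\liminf_{s\to0}\frac{\Phi(s,0)-\Phi(0,0)}s\ge(q-1)\int|u|^{2-p}|K^*a|^2\,d\mu_1>0.$$
On the atom $S$ we have $Kx(s)\to0$, and $j_q$ is $C^1$ with $j_q'(0)=0$. So $\Phi(s,t)-\Phi(s,0)=o(t)$ as $(s,t)\to0$, and (3.11) holds again.

By (3.11), for small $|t|$ the difference $\Phi(\lambda t,t)-\Phi(0,0)$ has the sign of $t$, and it tends to zero with $t$. We can therefore choose small numbers $\tau_k\downarrow0$ such that the compact sets
$$I_k=\big\{|\Phi(\lambda t,t)-\Phi(0,0)|:\ t=\pm\tau_k,\ 1/k\le\lambda\le k\big\}\subset(0,\infty)$$
satisfy $\max I_{k+1}<\frac12\min I_k$. Take a bounded, continuous, nondecreasing $\psi$ with $\psi(\Phi(0,0)\pm r)=\pm\tau_k$ for $r$ near $I_k$. Its only zero is $\Phi(0,0)=\langle Ku,a\rangle$. Given $\gamma>0$, choose $k$ with $\chi\gamma\in[1/k,k]$ and apply Lemma 3.5 with $\tau=\tau_k$. □

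The next theorem concerns a strongly convex Bregman function, for which Algorithm 3.2 may be used with $A_1\ne0$.

**Theorem 3.7.** *Let Assumption 3.1 hold, where $1<p<2$, each $E_i$ is $\ell_p$ or some $\ell_p^n$, and $g_i=\frac12\|\cdot\|^2$. Then $K$ has an admissible stepsize if and only if it is a Lamperti operator or has rank one. In that case $\Lambda(K)\le\|K\|^2/(p-1)$.*

*Proof.* If $K$ has rank one, then $D_2(Kx,Ky)=\frac12\|Kx-Ky\|^2$. The bound follows from the inequality $D_1(x,y)\ge\frac{p-1}2\|x-y\|^2$ of [2].

Let $K$ be a Lamperti operator, let $Kh\ne0$, and put $N(t)=\|x+th\|^p$. Then $N'$ is locally absolutely continuous, and the Cauchy–Schwarz inequality gives $(N')^2\le\frac p{p-1}NN''$. Hence, almost everywhere,
$$\tfrac1pN^{2/p-1}N''\le\big(\tfrac12N^{2/p}\big)''\le\tfrac1{p(p-1)}N^{2/p-1}N''.$$
The same holds for $M(t)=\|Kx+tKh\|^p$. By (3.8), $M\le\|K\|^pN$ and $M''\le\|K\|^pN''$. So $\frac{\|K\|^2}{p-1}g_1-g_2\circ K$ is convex on this line. On lines with $Kh=0$ its convexity is clear.

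Conversely, suppose that $K$ has rank at least two and has a row $k$ with two nonzero entries, one of which is $k_j$. Neither $K$ nor the $j$-th coordinate vanishes identically on $\ker k$. So there is $x\in\ker k$ with $Kx\ne0$ and $x_j\ne0$. For the $j$-th unit vector $e_j$ we have $D_1(x+te_j,x)=O(t^2)$. On the other hand, convexity of $r\mapsto r^{2/p}$ gives
$$D_2(Kx+tKe_j,Kx)\ge\|Kx\|^{2-p}D_{\|\cdot\|^p/p}(Kx+tKe_j,Kx)\ge\tfrac1p\|Kx\|^{2-p}|tk_j|^p.$$
Thus $\Lambda(K)=\infty$, and Theorem 3.3 completes the proof. □

Finally, a different choice of Bregman functions cannot in general remove the obstruction for all operators at once.

**Theorem 3.8.** *Let Assumption 3.1 hold with $\dim E_1=\infty$, and suppose that every compact operator $E_1\to E_2$ has an admissible stepsize. Then $E_1$ has an equivalent $2$-uniformly convex norm, and $E_2$ has an equivalent $2$-uniformly smooth norm. If $E_1=E_2$, Bregman functions with this property exist if and only if the space is isomorphic to a Hilbert space.*

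*Proof.* By Theorem 3.3, the closed sets $\{K:\Lambda(K)\le L\}$, $L\in\mathbb N$, cover the norm closure of the finite rank operators. Baire's theorem gives $L,r>0$ and a finite rank operator $K_0$ such that $\Lambda(K_0+U)\le L$ for all finite rank $U$ with $\|U\|\le4r$.

Choose $e\in\ker K_0$ and $e^*\in E_1^*$, both of norm one, with $e^*(e)=1$. Put $Y=\ker K_0\cap\ker e^*$. Let $x\in e+Y$ with $\|x\|\le2$, and let $h\in Y$ be a unit vector with norming functional $h^*$. For $y,k\in E_2$ with $\|y\|,\|k\|\le r$, the operator
$$U=e^*(\cdot)\,y+\big(h^*-h^*(x)e^*\big)(\cdot)\,k$$
has norm at most $4r$, and maps $x$ to $y$ and $h$ to $k$. Therefore
$$D_2(y+tk,y)\le L\,D_1(x+th,x)\qquad(t\in\mathbb R). \tag{3.12}$$
The pairs $(x,h)$ and $(y,k)$ in (3.12) can be chosen independently.

First fix $h$, and take $x=e+sh$ with $|s|\le1$ at a point where the convex function $s\mapsto g_1(e+sh)$ is twice differentiable. The right side of (3.12) is then $O(t^2)$. So $D_2(y',y)\le C\|y'-y\|^2$ for $y,y'$ near $0$. By (1.1),
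$$\langle k,\nabla g_2(y')-\nabla g_2(y)\rangle\le D_2(y'+k,y).$$
Taking $\|k\|=\|y'-y\|$ shows that $\nabla g_2$ is Lipschitz near $0$. The sublevel sets of $D_2(\cdot,0)$ shrink to $\{0\}$, so composing this function with a smooth cutoff gives a function as in Lemma 2.3. Hence $E_2$ has an equivalent $2$-uniformly smooth norm.

Next fix $k$ with $\|k\|=r$. The strictly convex function $s\mapsto g_2(sk)$ has Lipschitz derivative near $0$, so its second derivative is positive at some small $s$. Taking $y=sk$ in (3.12) gives $D_1(x+th,x)\ge ct^2$ for $|t|\le2$, with $c>0$ independent of $x$ and $h$.

Thus $g_1(e+\cdot)$, restricted to the closed unit ball of $Y$, is strongly convex and bounded. Its conjugate on $Y^*$ is coercive and has Lipschitz derivative [19, Section 3.5]. A smooth cutoff and Lemma 2.3 now give an equivalent $2$-uniformly convex norm on $Y$. Since $Y$ has finite codimension, $E_1$ has one too.

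If $E_1=E_2$, Lemma 2.3 shows that the space is isomorphic to a Hilbert space. Conversely, half the square of an equivalent Hilbert norm makes $\Lambda(K)$ finite for every bounded $K$. □

**Remark 3.9.** We compare these results with earlier work and record their limits.

(i) The convergence statement of [1] is conditional on the orbit. Theorem 3.3 replaces that hypothesis by a necessary and sufficient condition on $K$. Its sufficiency is in the spirit of [3, 5, 9, 15]. The new content is its necessity, together with Theorems 3.6–3.8.

(ii) The obstruction disappears under standard backtracking. Let $\gamma_n$ be the largest of $1,\frac12,\frac14,\dots$ for which (1.4) holds at $w_n$. Since $D_1(w,z)=o(\gamma)$ uniformly for bounded $w$ and $v$, the search terminates, and $\gamma_n$ stays away from zero whenever $\|Kw_n-v_n\|$ does. The proof of Theorem 3.3(i) then applies to every bounded $K$.

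(iii) We have not located the largest admissible stepsize within $[1/\Lambda(K),\,1/(\chi\Lambda(K))]$. For $p<2$, we have not classified all operators outside the cases of Theorem 3.6. Example 4.3 shows that further operators occur there.

## 4. Numerical examples

All values in this section are computed in closed form.

**Example 4.1.** Take the control sequences of [1, Example 4.1]:
$$\alpha_n=\frac1{12n+3},\qquad\delta_n=\frac{4n+1}{12n+3},\qquad\theta_n=\frac14 .$$
Then $\chi=1/11$. Consider the operator $Kx=x/3$ of that example on $L_p[0,1]$, $p\ne2$, with $g_i=\frac1p\|\cdot\|^p$. It is a Lamperti operator, so every $\gamma\le3^p$ is admissible, and no $\gamma>11\cdot3^p$ is. Now perturb it to
$$(K_\epsilon x)(t)=\frac{x(t)}3+\epsilon\int_0^tx(s)\,ds,\qquad\epsilon\ne0.$$
This operator is invertible, and the images of $1_{[0,1/2]}$ and $1_{(1/2,1]}$ are not disjoint. So $K_\epsilon$ has no admissible stepsize, however small $\epsilon$ is.

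Similarly, the operator $K(x_1,x_2)=(2x_1-x_2,\ x_1+2x_2)$ of [1, Example 4.2] has $\Lambda(K)=5$ in the Euclidean plane. By Theorem 3.7, it has no admissible stepsize for $\frac12\|\cdot\|_p^2$ with any $p\in(1,2)$.

**Example 4.2.** Let $p=3/2$, $E_1=\ell_p^2$, $E_2=\mathbb R$ and $g_i=\frac1p\|\cdot\|^p$. Put $Kx=x_1+x_2$ and $A_1=B_1=0$, and let $B_2$ be the normal cone of $\{0\}$. For $u=(1,-1)$, $a=1$ and $|s|\le1$,
$$x(s)=\big((1+s)^2,\,-(1-s)^2\big),\qquad Kx(s)=4s.$$
Let $\gamma\le\frac12$ and $w=x(s)$. Then $z=x\big(s-2\gamma\sqrt{|s|}\operatorname{sgn}s\big)$, and
$$D_1(w,z)=8\gamma^2|s|,\qquad D_2(Kw,v)=\tfrac{16}3|s|^{3/2}.$$
On this arc, (1.4) therefore fails exactly when $0<|Kw|<9\gamma^2$. For the value $\gamma=0.002$ used in [1], this bound is $3.6\times10^{-5}$. A computation with an ordinary stopping tolerance could easily miss the failure.

**Example 4.3.** Let $1<p<2$ and $g_i=\frac1p\|\cdot\|^p$. Define $K:\ell_p^2\to L_p[0,2\pi]$ by
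$$(Kx)(t)=x_1\cos t+x_2\sin t .$$
This is not a Lamperti operator. However, $\|Kx\|^p=c_p\|x\|_2^p$ with $c_p=\int_0^{2\pi}|\cos t|^p\,dt$. Off the coordinate axes,
$$\nabla^2(g_2\circ K)(x)\le c_p\|x\|_2^{p-2}I\le\frac{c_p}{p-1}\nabla^2g_1(x).$$
Both functions are $C^1$, so $\Lambda(K)\le c_p/(p-1)$, and every $\gamma\le(p-1)/c_p$ is admissible. Thus Theorem 3.6(ii) needs an additional hypothesis when $p<2$.
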